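# The Exact Exponent of Location-Oblivious Linear Programs for Discrete Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xie approximate the barycenter of $k$ measures with $n$ atoms each within a factor $1+\alpha$. For fixed $k$, their method amounts to a linear program (LP) of size $O(n^{\lceil 1/\alpha\rceil+1})$. This LP is *oblivious*: the masses enter only the right-hand side, the locations enter only the objective, and couplings are encoded independently of the locations. We prove that no oblivious LP has a smaller exponent. For every fixed $\alpha\in(0,1]$, with equal weights and sufficiently large fixed $k$ and dimension, the minimum size of an oblivious $(1+\alpha)$-approximate LP is $\Theta(n^{\lceil1/\alpha\rceil+1})$. The exponent is unchanged if the LP may be selected using $n^{o(1)}$ bits of information about the locations. We also show that the worst-case gap of the Sherali–Adams relaxation on $t+1$ measures at a time tends to exactly $1+1/t$ as $k\to\infty$. Finally, an LP that depends arbitrarily on the locations, but is valid for all masses, needs size $n^{\Omega(1/\alpha)}$ for small $\alpha$ and unrestricted dimension. None of these bounds uses a complexity assumption.

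## 1 Introduction

Consider locations $x=(x_{ij})_{i\in[k],j\in[n]}$ in $\mathbb R^d$ and masses $p=(p_{ij})$ in the product $\Delta$ of $k$ probability simplices. They define measures $\mathbb P_i=\sum_j p_{ij}\delta_{x_{ij}}$. With equal weights, the discrete Wasserstein barycenter problem is
$$
v^*(x,p)=\min_{\mathbb P}\ \frac1k\sum_{i\in[k]}W_2^2(\mathbb P,\mathbb P_i),
$$
where $W_2$ is the type-2 Wasserstein distance. The standard exact LP has $n^k$ variables.

Wang and Xie (2025) restrict the barycenter to averages of $t$ input atoms. This reduces the size to $O(n^{t+1})$ for fixed $k$ and loses a factor of at most $1+1/t$. Quadratic size thus gives the factor $2$, cubic size gives $3/2$, quartic size gives $4/3$, and so on. We ask whether other variables, constraints, or cost coefficients can give a better tradeoff. For oblivious LPs and large $k$ and $d$, we show that every step of this sequence is optimal: any fixed improvement of the ratio $1+1/t$ costs a full additional factor of $n$.

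### 1.1 Literature review

Agueh and Carlier (2011) introduced Wasserstein barycenters, and Anderes, Borgwardt and Miller (2016) developed the LP theory of the discrete case. Borgwardt (2022) obtained the factor $2$ by using the union of the input supports. Wang and Xie (2025) extended this to an approximation scheme, with ratio $1+(k-t)/(t(k-1))$ under equal weights.

The closest lower bound is due to Altschuler and Boix-Adserà (2022). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it excludes running time polynomial in both the input size and the inverse accuracy. It says nothing about the exponent needed for a fixed ratio. In fixed dimension, geometric methods solve the problem exactly in polynomial time (Altschuler and Boix-Adserà, 2021). We know of no earlier lower bound on the size of general approximate LP formulations of this problem.

Lower bounds on LP size originate in the slack factorization of Yannakakis (1991), which Braun et al. (2015) extended to approximation. For constraint satisfaction, Chan et al. (2016) reduced such bounds to gaps for the hierarchy of Sherali and Adams (1990). Stronger reductions of this type, called lifting theorems, appear in Lee, Raghavendra and Steurer (2015), Göös et al. (2016), and Kothari, Meka and Raghavendra (2017).

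We follow this strategy, but an exact exponent needs two further ingredients. The first is a lifting theorem with no loss in the exponent, which also allows the LP to distort the costs. Its proof uses a simple form of the density-restoring partition of Göös, Pitassi and Watson (2017). The second is a Euclidean gap construction that approaches $1+1/t$. Its analysis uses soft covering (Wyner, 1975; Han and Verdú, 1993) and the idea of calibrating local distributions to a planted model (Barak et al., 2019).

### 1.2 Summary of contributions

All results concern equal weights. Put
$$
\rho^-_{k,t}=\Big(1+\frac1t\Big)\Big(1-\frac{2\ln(ek)}{k}\Big),\qquad
\rho^+_{k,t}=1+\frac{k-t}{t(k-1)}.
$$
Both quantities tend to $1+1/t$ as $k\to\infty$. The second is the guarantee of Wang and Xie.

1. For fixed $k,t$ and sufficiently large fixed $d$, an oblivious LP with a fixed ratio below $\rho^-_{k,t}$ has size $\Omega(n^{t+2})$. With $\Lambda$ bits of advice about the locations, the bound is $\Omega((n/(\Lambda+1))^{t+2})$ (Theorem 3).
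2. Consequently, for every fixed $\alpha\in(0,1]$ and large fixed $k$ and $d$, the optimal oblivious size is $\Theta(n^{\lceil1/\alpha\rceil+1})$ (Theorem 4).
3. The worst-case gap of the Sherali–Adams relaxation on $t+1$ measures at a time lies between $\rho^-_{k,t}$ and $\rho^+_{k,t}$ (Theorem 5).
4. For small $\alpha$, there are high-dimensional locations, with $k=O(1/\alpha)$, for which every LP that is $(1+\alpha)$-approximate for all masses has size $n^{\Omega(1/\alpha)}$. Here obliviousness is not assumed (Theorem 6).

These are bounds on the size of formulations, not on the running time of general algorithms.

Section 2 defines the model. Section 3 shows that small formulations yield local certificates, and Section 4 limits the accuracy of such certificates. Section 5 combines the two. Section 6 treats arbitrary dependence on the locations, and Section 7 lists open questions.

**Notation.** Throughout, $n,k\ge2$, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. For $a\in[n]^k$, let $x_a=(x_{1a_1},\dots,x_{ka_k})$, and let $e_a\in\Delta$ put all the mass of measure $i$ on atom $a_i$. The restriction of a tuple $z$ to $I\subseteq[k]$ is $z_I$, and the mean of its entries is $\bar z$. We write $h_-=\max\{-h,0\}$.

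## 2 Preliminary results and the formulation model

The cost of a tuple $z=(z_1,\dots,z_k)$ of points is
$$
C(z)=\frac1k\sum_i\|z_i-\bar z\|^2=\frac1{k^2}\sum_{i<i'}\|z_i-z_{i'}\|^2 .
$$
We use the standard multi-marginal representation (see Altschuler and Boix-Adserà, 2022, Proposition 2.1):
$$
v^*(x,p)=\min\Big\{\sum_a\Pi_a\,C(x_a):\ \Pi\ge0,\ \sum_a\Pi_ae_a=p\Big\}.\tag{1}
$$

### 2.1 Linear formulations

We study programs of the form
$$
\min\{\langle c_x,y\rangle:\ y\in K_x,\ M_xy=p\}.\tag{2}
$$

**Definition 1.** Let $\rho\ge1$. A *$\rho$-approximate formulation of size $s$* for $(n,k,d)$ assigns to every $x$ the following data:

- a polyhedron $K_x$, described by at most $s$ inequalities and any number of equations;
- a linear map $M_x$ with $M_xK_x\subseteq\Delta$, and a cost vector $c_x$;
- for every $a\in[n]^k$, a *witness* $y_x^a\in K_x$ with $M_xy_x^a=e_a$.

These data must satisfy
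$$
\langle c_x,y\rangle\ge v^*(x,M_xy)\quad(y\in K_x),\qquad
\langle c_x,y_x^a\rangle\le\rho\,C(x_a)\quad(a\in[n]^k).\tag{3}
$$
The triple $(K_x,M_x,(y_x^a)_a)$ is the *skeleton*. The formulation is *oblivious* if the skeleton is the same for all $x$. It uses *$\Lambda$ bits of advice* if at most $2^\Lambda$ skeletons occur.

Mixing the witnesses according to an optimal coupling in (1) shows that the value of (2) lies in $[v^*,\rho v^*]$ for every $p$. Conversely, any program with this guarantee has witnesses, namely its optimal solutions for $p=e_a$. The substantive restriction is therefore the limit on how the skeleton depends on $x$. The map $x\mapsto c_x$ is arbitrary and need not be computable.

The definition also covers relaxations in the usual sense, where each tuple has a fixed encoding on which the objective equals its cost. If such a relaxation has gap $\rho$, multiplying its objective by $\rho$ gives an oblivious $\rho$-approximate formulation.

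### 2.2 The candidate-support LP

The following lemma restates the equal-weight guarantee of Wang and Xie (2025) in this language.

**Lemma 1.** *For $t\in[k]$, the barycenter LP restricted to averages of $t$ atoms from distinct measures is an oblivious $\rho^+_{k,t}$-approximate formulation of size $k\binom kt n^{t+1}$.*

*Proof.* Index the candidates by $\ell=(T,b)$, where $T\subseteq[k]$, $|T|=t$ and $b\in[n]^T$. Put $w_\ell=\frac1t\sum_{i\in T}x_{ib_i}$. The variables are $y_{\ell ij}\ge0$, with costs $\|w_\ell-x_{ij}\|^2/k$. We require that $\sum_jy_{\ell ij}$ be independent of $i$, and that these common values sum to $1$ over $\ell$. Let $(My)_{ij}=\sum_\ell y_{\ell ij}$.

A feasible $y$ describes a measure on the candidates and a transport plan from it to each input. This gives the first inequality in (3).

The witness $y^a$ equals $1/\binom kt$ at each index $((T,a_T),i,a_i)$ and vanishes elsewhere. To compute its cost, use
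$$
\Big\|\frac1t\sum_{l\in T}z_l-z_i\Big\|^2=\frac1t\sum_{l\in T}\|z_l-z_i\|^2-\frac1{t^2}\sum_{\{l,l'\}\subseteq T}\|z_l-z_{l'}\|^2.\tag{4}
$$
After averaging over $T$ and $i$, each unordered pair has coefficient
$$
\frac2{k^2}-\frac{t-1}{tk(k-1)}=\frac{\rho^+_{k,t}}{k^2}.
$$
Hence $\langle c_x,y^a\rangle=\rho^+_{k,t}C(x_a)$. ∎

*Remark.* The computation uses only the probabilities that $T$ contains a given index or a given pair. By Carathéodory's theorem, a distribution on $O(k^2)$ sets reproduces them. Size $O(k^3n^{t+1})$ therefore suffices, so the exponent of interest is that of $n$.

## 3 From small formulations to local certificates

Let $X$ be a finite set and $r\in[k]$. Let $\mathcal J_r$ be the cone of functions on $X^k$ of the form
$$
\sum_{|I|=r}h_I(z_I),\qquad h_I\ge0.
$$
This cone is finitely generated, hence closed.

### 3.1 A concentration bound

In this section, $z$ is uniform on $X^k$. Call $D:X^k\to[-1,1]$ an *$(r,\eta)$-test*, where $0<\eta\le1$, if $\mathbb E[D(z)\mid z_I]\ge\eta$ whenever $|I|\le r$. We have
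$$
f\notin\mathcal J_r\quad\Longrightarrow\quad \mathbb E[Df]<0\ \text{ for some }\eta>0\text{ and some }(r,\eta)\text{-test }D.\tag{5}
$$
Indeed, a functional separating $f$ from $\mathcal J_r$ has nonnegative conditional expectations on all sets of at most $r$ coordinates. Add a small positive constant to it and rescale.

Now let the entries $x_{ij}$ be independent and uniform on $X$, and let $a$ be independent and uniform on $[n]^k$. For $u:[n]^k\to[0,1]$, put
$$
H_u(x)=\mathbb E_a[u(a)D(x_a)].
$$

**Lemma 2.** *Let $D$ be an $(r,\eta)$-test. There is $\kappa=\kappa(k,\eta)$ such that every family $\mathcal U$ of at most $2^\Lambda$ functions $[n]^k\to[0,1]$ satisfies*
$$
\mathbb E_x\max_{u\in\mathcal U}\,(H_u(x))_-\le\kappa\Big(\frac{\Lambda+1}{n}\Big)^{r+1}.
$$

*Proof.* We first show that, for each $u$ and each $\beta\ge1$,
$$
\Pr_x\big[H_u(x)<-(\beta/n)^{r+1}\big]\le\frac3\eta\, e^{-\eta^2\beta/(8k)}.\tag{6}
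$$

*Decomposition.* We remove pieces from $u$ as long as the remainder $u'$ has mean greater than $(\beta/n)^{r+1}$. This condition forces $\beta<n$. Let $\mu$ be the probability distribution proportional to $u'$. Choose a largest set $I$ for which some $b\in[n]^I$ satisfies $\mu(a_I=b)\ge\beta^{-|I|}$; the empty set qualifies. Since $u'\le1$,
$$
\beta^{-|I|}\le\mu(a_I=b)<n^{-|I|}(n/\beta)^{r+1},
$$
and so $|I|\le r$. By maximality,
$$
\mu(a_i=j\mid a_I=b)<1/\beta\qquad(i\notin I,\ j\in[n]).\tag{7}
$$
Remove the piece $u'\mathbf 1_{\{a_I=b\}}$. The support shrinks at each step, so the process terminates.

Let piece $\ell$ have mean $\omega_\ell$ and normalized distribution $\mu_\ell$, and put $F_\ell(x)=\mathbb E_{a\sim\mu_\ell}D(x_a)$. Then
$$
H_u(x)\ge\sum_\ell\omega_\ell F_\ell(x)-(\beta/n)^{r+1}.
$$

*One piece.* Let $I$ be the set fixed in piece $\ell$, and condition on all $x_{ij}$ with $i\in I$. For each fixed $a$, the entries $x_{ia_i}$ with $i\notin I$ are independent and uniform. Hence the conditional mean of $F_\ell$ is at least $\eta$.

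Changing one entry $x_{ij}$ with $i\notin I$ changes $F_\ell$ by at most $2\mu_\ell(a_i=j)$. By (7), the squares of these bounds sum to at most $4k/\beta$. The bounded differences inequality (McDiarmid, 1989) gives
$$
\Pr[F_\ell<\eta/2]\le e^{-\eta^2\beta/(8k)}.
$$

*All pieces.* Suppose that $\sum_\ell\omega_\ell F_\ell<0$. Since $F_\ell\ge-1$, the pieces with $F_\ell<\eta/2$ carry at least a fraction $\eta/(2+\eta)\ge\eta/3$ of $\sum_\ell\omega_\ell$. Markov's inequality now gives (6).

Finally, let $Y=n\,(\max_{u\in\mathcal U}(H_u)_-)^{1/(r+1)}$. By (6) and a union bound,
$$
\Pr[Y>\beta]\le\min\{1,\ 2^\Lambda(3/\eta)e^{-\eta^2\beta/(8k)}\}\qquad(\beta\ge1).
$$
Integrating this tail gives $\mathbb EY^{r+1}\le\kappa(\Lambda+1)^{r+1}$. ∎

### 3.2 The lifting theorem

Now let $X\subset\mathbb R^d$. A *potential* is a function $\gamma(z)=\sum_i\gamma_i(z_i)$ with $\gamma\le C$ on $X^k$. By (1), for locations in $X$,
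$$
v^*(x,p)\ge\sum_{i,j}\gamma_i(x_{ij})\,p_{ij}.\tag{8}
$$

**Definition 2.** An *$r$-local certificate of ratio $\rho$* for $X$ is a function $g:X^k\to\mathbb R$ such that $g\le\rho C$ and $g-\gamma\in\mathcal J_r$ for every potential $\gamma$.

Thus $g$ is a surrogate cost for which every dual bound can be verified by inspecting $r$ measures at a time.

**Theorem 1.** *Suppose that a finite set $X\subset\mathbb R^d$ has no $r$-local certificate of ratio $\rho$. Then there is $c>0$, independent of $n$ and $\Lambda$, such that every $\rho$-approximate formulation for $(n,k,d)$ with $\Lambda$ bits of advice has size at least $c\,(n/(\Lambda+1))^{r+1}$.*

*Proof.* Every formulation has $s\ge1$, because $M_xK_x$ is bounded and contains distinct points. If the conclusion fails, there is a sequence of formulations along which
$$
\varepsilon:=(s+1)\Big(\frac{\Lambda+1}n\Big)^{r+1}\longrightarrow0.
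$$
For each of them, take $x$ and $a$ at random as in Section 3.1 and define
$$
g(z)=\mathbb E\big[\langle c_x,y_x^a\rangle\ \big|\ x_a=z\big].
$$
By (3), $C\le g\le\rho C$. After passing to a subsequence, $g$ converges to some $g_\infty\le\rho C$. By hypothesis, $g_\infty-\gamma\notin\mathcal J_r$ for some potential $\gamma$. By (5), there is an $(r,\eta)$-test $D$ with
$$
\mathbb E[D(g_\infty-\gamma)]<0.\tag{9}
$$

Fix a formulation in the sequence, and fix one description of each of its skeletons. By (3) and (8), the linear function
$$
y\longmapsto\langle c_x,y\rangle-\sum_{i,j}\gamma_i(x_{ij})(M_xy)_{ij}
$$
is nonnegative on $K_x$. By Farkas' lemma, on $K_x$ it is a nonnegative combination of the constant $1$ and the slacks of the inequalities. Evaluating at the witnesses gives
$$
\langle c_x,y_x^a\rangle-\gamma(x_a)=\sum_{\ell=0}^sw_\ell(x)\,u^x_\ell(a),\qquad w_\ell,\ u_\ell^x\ge0,\tag{10}
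$$
where $u^x_\ell$ depends on $x$ only through the skeleton.

Scale each nonzero $u_\ell^x$ to have maximum $1$, and set $w_\ell(x)=0$ if $u^x_\ell\equiv0$. The left side of (10) is at most $B:=\max_{X^k}(\rho C-\gamma)$, so $w_\ell(x)\le B$. For each $\ell$, at most $2^\Lambda$ functions $u_\ell^x$ occur. Since $x_a$ is uniform on $X^k$, Lemma 2 yields
$$
\mathbb E[D(g-\gamma)]=\sum_{\ell=0}^s\mathbb E_x\big[w_\ell(x)H_{u_\ell^x}(x)\big]\ge-B\kappa\varepsilon .
$$
Letting $\varepsilon\to0$ contradicts (9). ∎

*Remark.* The instances in this proof contain repeated locations, but the guarantee need only be assumed for distinct ones. Perturb each $x$ so that every tuple cost changes by at most $\varepsilon$, and replace $\gamma$ by $\gamma-\varepsilon$ in (10). The same limit gives the contradiction.

## 4 A lower bound for local certificates

We use independent Gaussian point clouds of a carefully chosen density. They are dense enough that any $t+1$ of them can be coupled like noisy copies of a common point, and these couplings are almost consistent. They are also sparse enough that coupling all $k$ clouds costs more, by a factor close to $1+1/t$.

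### 4.1 Gaussian point clouds

Fix $k\ge t+1$. In this section $d\to\infty$, and implied constants are independent of $d$. Set
$$
\sigma=\frac1k,\qquad\tau=\Big(1+\frac1t\Big)\sigma(1-\sigma)\le\frac12,\qquad m=\lfloor\tau^{-d/2}\rfloor .
$$
Let $\xi_0,\dots,\xi_k$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $G_i=\sqrt{1-\sigma}\,\xi_0+\sqrt\sigma\,\xi_i$. Each $G_i$ is standard Gaussian, and
$$
\mathbb E\,C(G)=\sigma d\,\frac{k-1}k.\tag{11}
$$
Let $L_I$ be the density of $G_I$ relative to $|I|$ independent standard Gaussian vectors, with $L_\emptyset=1$.

The clouds consist of independent standard Gaussian vectors $Z_{ij}$, for $i\in[k]$ and $j\in[m]$, independent of $G$. For $b\in[m]^I$, write $Z_b=(Z_{ib_i})_{i\in I}$ and define
$$
\nu_I(b)=m^{-|I|}L_I(Z_b).
$$
This is a nonnegative measure on $[m]^I$, not necessarily of mass one. Each $\nu_{\{i\}}$ is the uniform distribution. For every fixed measurable $h\ge0$,
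$$
\mathbb E\sum_b\nu_I(b)h(Z_b)=\mathbb E\,h(G_I).\tag{12}
$$
Writing $(\nu_I)_J$ for the marginal on $J$, we measure inconsistency by
$$
\mathcal E=\max_{J\subseteq I,\ |I|\le t+1}\|(\nu_I)_J-\nu_J\|_1 .
$$

**Lemma 3.** *As $d\to\infty$, we have $\mathbb E\,\mathcal E\to0$.*

*Proof.* Taking marginals contracts the $\ell_1$ norm, so it suffices to remove one index at a time. Let $|I|=q\le t$, let $i\notin I$, and put $R=L_{I\cup\{i\}}/L_I$. This is the conditional density of $G_i$ given $G_I$, relative to the standard Gaussian. The change of measure in (12) gives
$$
\mathbb E\|(\nu_{I\cup\{i\}})_I-\nu_I\|_1=\mathbb E\Big|\frac1m\sum_{j\in[m]}R(G_I,Z_{ij})-1\Big|.\tag{13}
$$
Given $G_I$, each coordinate of $G_i$ has variance
$$
v_q=\sigma+\frac{\sigma(1-\sigma)}{\sigma+q(1-\sigma)}\ \ge\ \sigma+\frac{\sigma(1-\sigma)}t\ >\ \tau .
$$
The variable $\ln R(G_I,G_i)$ is a sum of $d$ independent, identically distributed, integrable terms with mean $\frac12\ln(1/v_q)$. Choose $\tau'\in(\tau,v_q)$ and put $\theta=(\tau')^{-d/2}$. Then $\theta/m\to0$, and $\Pr[R(G_I,G_i)>\theta]\to0$ by the law of large numbers.

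Split $R=R\mathbf 1_{\{R\le\theta\}}+R\mathbf 1_{\{R>\theta\}}$. Given $G_I$, the means of the two parts at $Z_{ij}$ sum to $1$, and the first part has second moment at most $\theta$. Therefore (13) is at most
$$
\sqrt{\theta/m}+2\Pr[R(G_I,G_i)>\theta]\longrightarrow0.\qquad∎
$$

The next lemma supplies a potential. Write $A(z)=\frac1k\sum_i\|z_i\|^2$.

**Lemma 4.** *With probability at least $1-1/d$, every $b\in[m]^k$ satisfies*
$$
C(Z_b)\ge\frac\tau k\Big[(k-1)A(Z_b)-d\ln\frac k\tau-2\ln d\Big].\tag{14}
$$

*Proof.* Consider the centered Gaussian law on $(\mathbb R^d)^k$ with variance $k$ along the diagonal subspace $\{z_1=\dots=z_k\}$ and variance $\tau$ along its orthogonal complement. The two components of $z$ have squared norms $k\|\bar z\|^2$ and $kC(z)$. Hence its density $Q$ relative to the standard Gaussian satisfies
$$
2\ln Q(z)=-d\ln(k\tau^{k-1})-\|\bar z\|^2-\frac{kC(z)}\tau+kA(z).
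$$
We have $\mathbb E\sum_bQ(Z_b)=m^k\le\tau^{-kd/2}$. By Markov's inequality, with probability at least $1-1/d$, all $b$ satisfy $Q(Z_b)\le d\,\tau^{-kd/2}$. Taking logarithms and using $\|\bar z\|^2\le A(z)$ gives (14). ∎

Approximate consistency is enough to evaluate identities between bounded local functions.

**Lemma 5.** *Let $f_I:[m]^I\to[-B,B]$, for $|I|\le t+1$, satisfy $\sum_If_I(b_I)=0$ for all $b\in[m]^k$. Then $\big|\sum_I\int f_I\,d\nu_I\big|\le4^kB\,\mathcal E$.*

*Proof.* For a function $f$ on $[m]^k$ and $J\subseteq[k]$, define
$$
f^J(b_J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}f(b_{J'},\mathbf 1),
$$
where the coordinates outside $J'$ are set to $1$. Möbius inversion gives $f_I=\sum_{J\subseteq I}f_I^J$. Moreover, $|f_I^J|\le2^{|J|}B$, and $f_I^J=0$ unless $J\subseteq I$. By linearity, $\sum_If_I^J=0$ for each $J$. Thus
$$
\sum_I\int f_I\,d\nu_I=\sum_I\sum_{J\subseteq I}\int f_I^J\,d\big((\nu_I)_J-\nu_J\big).
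$$
The right side has absolute value at most $\sum_I3^{|I|}B\,\mathcal E\le4^kB\,\mathcal E$. ∎

### 4.2 The limit on local certificates

A surrogate cost tailored to one sample of the clouds could penalize the local couplings above. We prevent this by taking $X$ to be a fine net of a ball, so that the surrogate is fixed before the clouds are drawn. The clouds then enter only through the potential.

**Theorem 2.** *Let $k\ge t+1\ge2$ and $1\le\rho<\rho^-_{k,t}$. For some $d$, there is a finite set $X\subset\mathbb R^d$ with no $(t+1)$-local certificate of ratio $\rho$.*

*Proof.* *The set $X$.* We have $\Pr[\|Z_{ij}\|^2>B_0d]\le2^{d/2}e^{-B_0d/4}$. For a large enough constant $B_0$, all $km$ sample points therefore lie in the centered ball $\mathcal B$ of radius $\sqrt{B_0d}$ with probability $1-o(1)$.

Choose a finite net $X\subset\mathcal B$ so fine that rounding a tuple in $\mathcal B^k$ to nearest net points changes $C$ and $A$ by at most $1$. Let $\psi:\mathbb R^d\to X$ be projection onto $\mathcal B$ followed by this rounding, with ties broken in a fixed order. We apply $\psi$ to tuples entrywise. Projection does not increase pairwise distances, so
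$$
C(\psi(z))\le C(z)+1\qquad\text{for all }z\in(\mathbb R^d)^k.\tag{15}
$$
Suppose that for every $d$ this set $X$ has a $(t+1)$-local certificate $g$ of ratio $\rho$.

*An upper bound.* The zero function is a potential, so $g=\sum_{|I|=t+1}g_I$ with $g_I\ge0$. Since $g\le\rho C$, each $g_I$ is $O(d)$. Fix this decomposition before drawing the clouds, and put
$$
W=\sum_{|I|=t+1}\ \sum_{b\in[m]^I}\nu_I(b)\,g_I(\psi(Z_b))\ \ge0.
$$
By (11), (12) and (15),
$$
\mathbb EW=\mathbb E\,g(\psi(G))\le\rho\Big(\sigma d\,\frac{k-1}k+1\Big).\tag{16}
$$

*A lower bound.* With probability $1-o(1)$, all sample points lie in $\mathcal B$ and (14) holds. On this event, for $w\in\{\psi(Z_{ij}):j\in[m]\}$ define
$$
\gamma_i(w)=\frac\tau{k^2}\Big[(k-1)\|w\|^2-d\ln\frac k\tau-2\ln d\Big]-\frac2k .
$$
By (14) and the choice of the net,
$$
\gamma(\psi(Z_b))\le C(Z_b)-1\le C(\psi(Z_b))\qquad(b\in[m]^k).
$$
At all other points of $X$, make $\gamma_i$ so negative that $\gamma\le0$ on every tuple that uses such a point. Then $\gamma$ is a potential, and hence $g-\gamma=\sum_{|I|=t+1}h_I$ with $h_I\ge0$.

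On the rounded sample tuples, $|\gamma_i|=O(d)$ and $0\le h_I\le g-\gamma=O(d)$. Apply Lemma 5 to the identity
$$
\sum_I(g_I-h_I)-\sum_i\gamma_i=0
$$
on these tuples, and discard the nonnegative integrals of the $h_I$. This gives
$$
W\ge\sum_i\frac1m\sum_j\gamma_i(\psi(Z_{ij}))-O(d)\,\mathcal E .
$$
The average of $\|Z_{ij}\|^2/d$ tends to $1$ in probability, and rounding changes it by at most $1/d$. By Lemma 3, $\mathcal E\to0$ in probability. Since $W\ge0$ always, we conclude that
$$
\liminf_{d\to\infty}\frac{\mathbb EW}d\ge\frac\tau k\Big(k-1-\ln\frac k\tau\Big).\tag{17}
$$

*Comparison.* We have $\tau/(\sigma(k-1))=(1+1/t)/k$ and $k/\tau\le2k^2\le ek^2$. Hence (16) and (17) imply
$$
\rho\ge\Big(1+\frac1t\Big)\frac{k-2-2\ln k}k=\rho^-_{k,t},
$$
a contradiction. ∎

## 5 The optimal exponent

**Theorem 3.** *Let $k\ge t+1\ge2$ and $1\le\rho<\rho^-_{k,t}$. There are $d_0$ and $c>0$, depending only on $k,t,\rho$, with the following property. For all $d\ge d_0$ and $n\ge2$, every $\rho$-approximate formulation for $(n,k,d)$ with $\Lambda$ bits of advice has size at least*
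$$
c\,\Big(\frac n{\Lambda+1}\Big)^{t+2}.
$$

*Proof.* The set from Theorem 2 embeds isometrically in every higher dimension. Apply Theorem 1 with $r=t+1$. ∎

**Theorem 4.** *Fix $\alpha\in(0,1]$, $k\ge k_0(\alpha)$ and $d\ge d_0(\alpha,k)$. As $n\to\infty$, the minimum size of an oblivious $(1+\alpha)$-approximate formulation is*
$$
\Theta\big(n^{\lceil1/\alpha\rceil+1}\big).
$$
*With $n^{o(1)}$ bits of advice, the size is still at least $n^{\lceil1/\alpha\rceil+1-o(1)}$.*

*Proof.* Let $q=\lceil1/\alpha\rceil$. Lemma 1 with $t=q$ gives the upper bound, since $\rho^+_{k,q}\le1+1/q\le1+\alpha$.

If $q\ge2$, then $\alpha<1/(q-1)$, so $1+\alpha<\rho^-_{k,q-1}$ for all large $k$. Theorem 3 with $t=q-1$ gives both lower bounds.

If $q=1$, take $X=\{0,1\}\subset\mathbb R$. A $1$-local certificate is a sum of nonnegative univariate functions. It vanishes at both constant tuples, so it is identically zero. However, some potential is positive at a nonconstant tuple $z$: take $\gamma_i(z_i)=C(z)/k$ and make $\gamma_i(1-z_i)$ sufficiently negative. Thus no such certificate exists, and Theorem 1 applies with $r=1$. ∎

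*Remark.* For $\alpha=1/q$ with an integer $q\ge2$, the condition on $k$ is $2\ln(ek)/k<1/q^2$. Hence $k=O(q^2\log q)$ measures suffice. The first step of the tradeoff says that, for large $k$ and $d$, any fixed improvement of Borgwardt's factor $2$ raises the size of an oblivious LP from order $n^2$ to at least order $n^3$.

We next consider the *level-$r$ Sherali–Adams relaxation*, for $2\le r\le k$. It has a probability distribution on $[n]^I$ for each $I\subseteq[k]$ with $|I|\le r$. These distributions must agree on overlaps and have one-dimensional marginals $p$. The objective is
$$
\frac1{k^2}\sum_{i<i'}\mathbb E\|x_{ia_i}-x_{i'a_{i'}}\|^2.
$$
Let $\Gamma(k,r)$ be the least number such that $v^*$ is at most $\Gamma(k,r)$ times the relaxed value, for all $n,d,x,p$.

**Theorem 5.** *For $k\ge t+1\ge2$, we have $\rho^-_{k,t}\le\Gamma(k,t+1)\le\rho^+_{k,t}$. In particular, $\lim_{k\to\infty}\Gamma(k,t+1)=1+1/t$.*

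*Proof.* Given a solution of the relaxation, set
$$
y_{(T,b),i,j}=\Pr[a_T=b,\ a_i=j]\Big/\binom kt,
$$
using the local distribution on $T\cup\{i\}$. This point is feasible for the LP in Lemma 1 with the same masses. By (4), its cost is $\rho^+_{k,t}$ times the relaxed objective. This proves the upper bound.

Multiplying the relaxed objective by $\Gamma(k,t+1)$ gives an oblivious $\Gamma(k,t+1)$-approximate formulation of size $O(n^{t+1})$, with point masses as witnesses. Theorem 3 then gives the lower bound. ∎

## 6 Extension to arbitrary dependence on the locations

We now allow the whole LP to be designed for one given set of locations. This covers every candidate support chosen without reference to the masses, whatever geometric preprocessing it uses. In this model we determine the exponent only up to a constant factor.

We use the following theorem of Grigoriev (2001) and Schoenebeck (2008), weakened from the sum-of-squares hierarchy to the Sherali–Adams hierarchy.

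**Lemma 6.** *There are an integer $A_0$ and a constant $\delta\in(0,1)$ such that, for every large $N$, some system of $k=A_0N$ linear equations over $\mathbb F_2$, each in three of $N$ variables, has the following properties. Let $V(z)$ be the number of equations violated by $z\in\{0,1\}^N$.*

- *Every $z$ satisfies $V(z)\ge k/4$.*
- *Some linear functional $\mathcal L$ satisfies $\mathcal L(1)=1$, $\mathcal L(V)=0$, and $\mathcal L(h)\ge0$ for every nonnegative function $h$ of at most $\delta N$ variables.*

**Theorem 6.** *There are absolute constants $\alpha_0,c_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$. For some $k=O(1/\alpha)$ and every large $n$, there are locations $x$ in $\{0,1\}^d$, with $d\le kn^{1/3}$, such that every program (2) whose value lies in $[v^*(x,p),(1+\alpha)v^*(x,p)]$ for all $p\in\Delta$ has $\Omega_\alpha(n^{c_0/\alpha})$ inequalities.*

*Proof.* Take the system in Lemma 6 with $N=\lfloor1/(13A_0\alpha)\rfloor$, so that $3\alpha<1/(4k)$. Put $m=\lfloor n^{1/3}\rfloor$ and $r=\lfloor\delta N\rfloor$.

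*Locations.* There is one measure for each equation. An atom chooses a pointer $j_v\in[m]$ for each of the three variables $v$ of that equation. Its location is the indicator vector of the three pairs $(v,j_v)$ in $\mathbb R^{N\times m}$. Repeat atoms if necessary to obtain $n$ of them.

Each $a\in[m]^N$ defines a *consistent* tuple, in which all atoms use pointer $a_v$ for variable $v$. Let $v$ occur in $d_v$ equations. Every consistent tuple has cost
$$
C_0=3-\frac1{k^2}\sum_vd_v^2\le3.
$$
In an arbitrary tuple, let $n_{vj}$ count the atoms that use pointer $j$ for $v$, and put $E=\sum_v(d_v-\max_jn_{vj})$. Since $\sum_jn_{vj}^2\le d_v\max_jn_{vj}$, the cost of this tuple is
$$
3-\frac1{k^2}\sum_{v,j}n_{vj}^2\ \ge\ C_0+\frac E{k^2}.\tag{18}
$$

*Potentials.* Fix a table $\phi\in\{0,1\}^{N\times m}$. Call an atom *bad* if the values $\phi_{vj_v}$ violate its equation. Assign to each atom the number
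$$
\frac1k\Big(C_0+\frac1{4k}\Big)-\frac1{k^2}\mathbf 1_{\{\text{the atom is bad}\}}.
$$
Given a tuple, read $\phi$ at a most frequent pointer of each variable. The resulting assignment violates at least $k/4$ equations, and at most $E$ atoms use any other pointer. So the tuple has at least $k/4-E$ bad atoms. By (18), the assigned numbers sum to at most the cost of the tuple. They therefore give a valid dual bound as in (8).

*Factorization.* Suppose that the program has $s$ inequalities. We may assume $M_xK_x\subseteq\Delta$, at the price of $nk$ more. Let $y^a$ be a witness for the consistent tuple defined by $a$, and write $\phi_a=(\phi_{va_v})_{v\in[N]}$. As in (10), Farkas' lemma expresses
$$
\langle c_x,y^a\rangle-C_0-\frac1{4k}+\frac{V(\phi_a)}{k^2}
$$
as a sum of at most $s+nk+1$ products $w_\ell(\phi)u_\ell(a)$ with nonnegative factors. Add the nonnegative term $(1+\alpha)C_0-\langle c_x,y^a\rangle$, which depends only on $a$. We obtain
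$$
f(\phi_a)=\sum_{\ell=1}^{s+nk+2}w_\ell(\phi)u_\ell(a),\qquad f(z):=\alpha C_0-\frac1{4k}+\frac{V(z)}{k^2}.
$$
As before, normalize so that $u_\ell\le1$ and $w_\ell\le\max f$.

Since $\mathcal L(f)\le3\alpha-1/(4k)<0$, the function $f$ lies outside the cone $\mathcal J_r$ on $\{0,1\}^N$. Choose a test $D$ by (5); neither $f$ nor $D$ depends on $n$. Apply Lemma 2 with $(N,m,\{0,1\})$ in place of $(k,n,X)$ and with $\Lambda=0$. It gives
$$
0>\mathbb E[Df]\ge-(s+nk+2)\,\kappa\,m^{-(r+1)}\max f.
$$
Hence $s+nk+2=\Omega_\alpha(n^{(r+1)/3})$. For small $\alpha_0$, we have $(r+1)/3\ge\delta/(78A_0\alpha)>1$. The theorem follows with $c_0=\delta/(78A_0)$. ∎

## 7 Conclusion and future work

For each fixed accuracy, with equal weights and sufficiently many measures and dimensions, the candidate-support LP of Wang and Xie has the smallest size among oblivious formulations, up to a factor independent of $n$. An LP with a smaller exponent must adapt its skeleton to polynomially many bits of information about the locations. In unrestricted dimension, even complete knowledge of the locations can reduce the exponent by at most a constant factor.

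Three questions are left open here. The first is the exact ratio attainable at size $O(n^{t+1})$ for a given finite $k$, where our bounds differ by $O((\log k)/k)$. The second is the best constant $c_0$ in Theorem 6. The third is whether oblivious semidefinite programs admit a better tradeoff between size and accuracy.

## References

- Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.
- Altschuler, J. M. and Boix-Adserà, E. (2021). Wasserstein barycenters can be computed in polynomial time in fixed dimension. *J. Mach. Learn. Res.* 22.
- Altschuler, J. M. and Boix-Adserà, E. (2022). Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.* 4.
- Anderes, E., Borgwardt, S. and Miller, J. (2016). Discrete Wasserstein barycenters: optimal transport for discrete data. *Math. Methods Oper. Res.* 84.
- Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48.
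- Borgwardt, S. (2022). An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. *Operational Research* 22.
- Braun, G., Fiorini, S., Pokutta, S. and Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40.
- Chan, S. O., Lee, J. R., Raghavendra, P. and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63.
- Göös, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM J. Comput.* 45.
- Göös, M., Pitassi, T. and Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.
- Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.
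- Kothari, P., Meka, R. and Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*.
- Lee, J. R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.
- Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3.
- Wang, J. and Xie, W. (2025). Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607.
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.
- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43.
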